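\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\N{\mathbb{N}}
\def\X{\mathcal{X}}
\def\KL{\mathcal{KL}}
\def\Kinf{\mathcal{K}_\infty}
\def\ii{\mathrm{i}}
\def\mer{\hfill$\circ$}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{claim}{Claim}

\begin{document}
\begin{frontmatter}

\title{Undecidability of stability under arbitrarily fast non-uniform sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fast sampling preserves local exponential stability but may destroy weaker forms of stability. Necessary and sufficient Lyapunov conditions are known for stability under all sufficiently fast non-uniform sampling sequences. We show that no necessary and sufficient condition can be checked by an algorithm. For multi-input linear plants with static state feedback and rational data, Lyapunov stability under all sufficiently fast sampling sequences is undecidable. This holds even if the dimension is fixed, the closed-loop matrix is skew-symmetric, and every small constant period gives exponential stability. After a cubic damping term is added, semiglobal asymptotic stability and semiglobal input-to-state stability are undecidable, although the error-free continuous-time loop is one fixed globally asymptotically stable system. For gains that depend on the period, stability of the exact discrete-time model remains undecidable when a prescribed explicit Runge--Kutta model is known to be stable. Finally, for multi-input linear loops of dimension $n$ with a Hurwitz closed-loop matrix, it is PSPACE-hard to tell whether the largest admissible bound on the sampling periods is at least $1$ or at most $2^{-n}$.
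\end{abstract}

\begin{keyword}
Sampled-data \sep non-uniform sampling \sep undecidability \sep input-to-state stability (ISS) \sep discrete-time models
\end{keyword}
\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Many stability tests are available for linear loops whose sampling period varies; see the survey \cite{Hetel17}. They use discretization of the range of periods \cite{Fujioka09}, functionals for delay systems \cite{Fridman10}, looped functionals \cite{Seuret12}, or clock-dependent Lyapunov functions \cite{Briat13}. Most lead to convex programs, and they are usually compared by how close they come to the largest admissible bound on the periods.

For nonlinear plants the exact discrete-time model is rarely available, and one works with an approximation \cite{NTK99}. There are then two tasks: i) prove that the approximate model is stable, and ii) deduce that the exact model is stable. Under non-uniform sampling, task ii) has been solved for practical stability \cite{VH19} and for exponential stability \cite{VCH21}. Also, a globally asymptotically stable continuous-time loop remains semiglobally asymptotically stable under fast sampling if it is locally exponentially stable \cite{VH22}. As noted in \cite{VH22}, asymptotic stability need not carry over without the exponential hypothesis. Sufficient conditions that cover some non-exponential cases appear in \cite{PM20}.

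Vallarella and Haimovich \cite{VH18} addressed task i) with no assumption on the rate of convergence. They proved that semiglobal asymptotic stability and semiglobal input-to-state stability (ISS), each required for all sufficiently fast sampling sequences, are characterized by the existence of suitable Lyapunov functions. Their converse construction takes a supremum over all sampling sequences. This leaves open whether the properties can actually be tested, say for polynomial plants. There is reason for hope, because the bound on the periods may be chosen as small as desired, and every step is then close to the identity.

We show that they cannot be tested, and that the obstacle is already present for linear plants. All our plants have as many inputs as states, and all data are rational.
\begin{enumerate}[a)]
\item For linear plants with a constant gain, Lyapunov stability under all sufficiently fast sampling sequences is undecidable (Theorem~\ref{thm:linear}). The closed-loop matrices used are skew-symmetric. Marginal stability is unavoidable here, since a Hurwitz loop always tolerates fast sampling.
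\item For Hurwitz loops of dimension $n$, it is PSPACE-hard to tell whether the largest admissible bound on the periods is at least $1$ or at most $2^{-n}$ (Theorem~\ref{thm:pspace}).
\item For the plants $\dot x=Ax+u-|x|^2x$ with a constant linear gain, both properties characterized in \cite{VH18} are undecidable. This holds for the exact model and for each explicit Runge--Kutta model of order at least three (Theorem~\ref{thm:cubic}). For the latter models, the Lyapunov functions of \cite{VH18} cannot always be chosen semialgebraic (Corollary~\ref{cor:cert}).
\item If the gain may depend on the current period, as in \cite{VH18}, then tasks i) and ii) are separately undecidable for every consistent explicit Runge--Kutta method with rational coefficients (Theorem~\ref{thm:transfer}).
\end{enumerate}
The loops in a)--c) are all stable under every sufficiently small \emph{constant} period. The difficulty comes from the variation of the period.

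The closest earlier results concern products of freely chosen matrices. Their stability is algebraically unsolvable \cite{Kozyakin90}, their growth rate is NP-hard to approximate \cite{TB97}, and their boundedness is undecidable \cite{BT00,BC03}. We take from Blondel and Tsitsiklis \cite{BT00} the use of a probabilistic automaton with a rank-one restart matrix. Those results do not apply directly to a sampled loop, whose transition matrices form one analytic curve through the identity. Only an arbitrarily short arc of this curve matters, and no point of the arc can be excluded. Our contribution is to encode the matrices exactly in every such arc. We know of no earlier undecidability or hardness result for the sampled loop itself.

The encoding uses the first three powers of the period $T$. The term of order $T$ is a rotation. The term of order $T^2$ drives the state towards its image under a projection, and rotating by different angles between two projections applies different matrices. The term of order $T^3$ is dissipative and absorbs the remaining errors. Destabilization by varying steps is itself a known phenomenon, both in sampled-data control \cite{Hetel17} and in numerical integration \cite{Skeel93}. We also use the invariant norm of Rota and Strang \cite{RS60}, and a closure argument of the kind familiar in geometric control \cite{JK81}.

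Section~\ref{sec:prelim} fixes the models, the stability properties and the decision problems from which we reduce. Section~\ref{sec:main} contains the construction and the theorems, Section~\ref{sec:example} illustrates the mechanism, and Section~\ref{sec:concl} concludes. The lemmas of Section~\ref{sec:main} are proved in the appendices.

\textbf{Notation:}
The classes $\Kinf$ and $\KL$ are the usual ones, and $\ii$ is the imaginary unit. We write $|\cdot|$ for the Euclidean norm and $|\cdot|_1$ for the sum of the moduli of the entries of a vector. Norms of matrices are induced norms. We identify $\C^m$ with $\R^{2m}$, so a complex matrix with rational real and imaginary parts is a rational real matrix. Following \cite{VH18}, $\Phi(T)$ is the set of sequences $\{T_i\}_{i\ge0}$ with all terms in $(0,T)$.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Problem statement}

We need only two kinds of plants, both with $x,u\in\R^n$:
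\begin{align}
\dot x&=Ax+u, \label{eq:lin}\\
\dot x&=Ax+u-|x|^2x. \label{eq:cub}
\end{align}
The sampling instants are $t_0=0$ and $t_{k+1}=t_k+T_k$. On $[t_k,t_{k+1})$ the input is held at
\begin{equation}
u_k=K(T_k)(x_k+e_k), \label{eq:law}
\end{equation}
where $e_k$ is a measurement error. The gain is a constant matrix $K$, except in Theorem~\ref{thm:transfer}, where it is a polynomial in $T$.

A closed-loop discrete-time model has the form
\begin{equation}
x_{k+1}=\bar F(x_k,e_k,T_k). \label{eq:model}
\end{equation}
The \emph{exact} model gives the state of the plant at $t_{k+1}$. An \emph{RK model} takes one step of length $T_k$, with the input frozen, of a consistent explicit Runge--Kutta method with rational coefficients. RK models of \eqref{eq:cub} are polynomial in $(x,e,T)$.

For the plant \eqref{eq:lin} without errors, each of these models is
\begin{equation}
x_{k+1}=\Lambda(T_k)x_k,\qquad \Lambda(T)=I+T\psi(TA)\big(A+K(T)\big). \label{eq:Lambda}
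\end{equation}
Here $1+z\psi(z)$ is $e^z$ for the exact model and is the stability polynomial of the method for an RK model. The matrix $\Lambda(T)$ is also the Jacobian $\partial_x\bar F(0,0,T)$ of the corresponding model of \eqref{eq:cub}. We ask whether the properties below can be decided from $A$ and $K$.

\subsection{Stability properties for varying sampling rate}

As in \cite{VH18}, VSR stands for varying sampling rate. The first two properties are taken from that paper, the second with zero disturbance bound.

\begin{definition}
\label{def:stab}
\begin{enumerate}
\item The model \eqref{eq:model} is \emph{S-ISS-VSR} if there are $\beta\in\KL$ and $\gamma\in\Kinf$ with the following property. For all $M,E\ge0$ there is $T^\star>0$ such that
\begin{equation}
|x_k|\le\beta(|x_0|,t_k)+\gamma\Big(\sup_{0\le i<k}|e_i|\Big),\qquad k\ge0, \label{eq:iss}
\end{equation}
whenever $|x_0|\le M$, $\sup_i|e_i|\le E$ and $\{T_i\}\in\Phi(T^\star)$. An empty supremum is zero.
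\item It is \emph{RSS-VSR} if this is required only for $E=0$.
\item It is \emph{S-ISS under uniform sampling} if item 1 is required only for constant sequences $\{T_i\}$.
\item The linear model \eqref{eq:Lambda} is \emph{stable under VSR} if there are $T^\star,C>0$ such that $|x_k|\le C|x_0|$ for all $k$, $x_0$ and $\{T_i\}\in\Phi(T^\star)$.
\end{enumerate}
\end{definition}

\begin{definition}
The family $\Lambda$ is \emph{destabilizable} if, for every $T^\star>0$, some finite product of matrices $\Lambda(T)$ with $T\in(0,T^\star)$ has an eigenvalue of modulus greater than one.
\end{definition}

\begin{remark}
\label{rem:unstable}
Repeating the periods of such a product gives a periodic sequence in $\Phi(T^\star)$. Under this sequence, \eqref{eq:Lambda} has an exponentially growing solution. By Lyapunov's first method applied to the period map, the origin is also unstable for the model of \eqref{eq:cub} with $e=0$. Thus a destabilizable $\Lambda$ rules out items 1, 2 and 4 of Definition~\ref{def:stab}.
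\end{remark}

\subsection{Probabilistic automata}

An \emph{automaton with $d$ states} consists of two column-stochastic $d\times d$ matrices $G_1,G_2$, a probability vector $\sigma$, and a vector $\eta\in[0,2]^d$, all rational. A word $w=w_1\cdots w_\ell$ over $\{1,2\}$, with $\ell\ge0$, has the value
\[
v(w):=\eta^\top G_w\sigma\in[0,2],\qquad G_w:=G_{w_\ell}\cdots G_{w_1}.
\]
We call the automaton \emph{safe} if $v(w)\le1$ for all $w$, and \emph{unsafe} otherwise. The next lemma restates two published results in this form.

\begin{lemma}
\label{lem:known}
\begin{enumerate}[a)]
\item Safety is undecidable for automata with $47$ states.
\item Safety is PSPACE-hard, even under the promise that an unsafe automaton has a word of length at most $2^d$ with value at least $1+1/d$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) Consider rational data consisting of two stochastic $46\times46$ matrices, a probability vector $\sigma'$, a vector $\chi\in[0,1]^{46}$ and a number $\lambda\in[0,1]$. By \cite{BC03}, it is undecidable whether $\chi^\top G_w\sigma'>\lambda$ for some $w$. Add an isolated absorbing state, and set $\sigma=\frac12(\sigma',1)$ and $\eta=\frac{2}{1+\lambda}(\chi,1)$. Then $v(w)=(1+\chi^\top G_w\sigma')/(1+\lambda)$.

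b) It is PSPACE-complete to decide whether $m\ge2$ given deterministic finite automata accept a common word \cite{Kozen77}. By binary encoding, two letters suffice. Let $G_1,G_2$ be the transition matrices of their disjoint union, which has $d$ states. Let $\sigma$ be uniform on the initial states, and let $\eta$ be $m/(m-1)$ on accepting states and zero elsewhere. A common word has value $m/(m-1)\ge1+1/d$, and every other word has value at most $1$. A shortest common word is shorter than the product of the sizes of the $m$ automata, which is at most $2^d$.
\end{proof}

\section{Main Results}
\label{sec:main}

We first turn an automaton into a rotation and a projection. Put $G_0:=I$ and $G_3:=\sigma\eta^\top$. Then $|G_l|_1=1$ for $l=0,1,2$, and $|G_3|_1\le2$. Let
\[
\varphi(t):=\tfrac12(1+\cos t)\cos^4t=\sum_{j=-5}^5\varphi_je^{\ii jt},
\]
where $\varphi_{-j}=\varphi_j$ and $(\varphi_0,\dots,\varphi_5)=\frac1{64}(12,10,8,5,2,1)$. Define
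\begin{equation}
G(t):=\sum_{l=0}^3\varphi\big(t-\tfrac{l\pi}2\big)G_l=\sum_{j=-5}^5e^{\ii jt}C_j,
\qquad C_j:=\varphi_j\sum_{l=0}^3(-\ii)^{jl}G_l. \label{eq:path}
\end{equation}
The four weights in the first sum are nonnegative and add up to $\cos^4t+\sin^4t\le1$. Moreover,
\begin{equation}
G(l\pi/2)=G_l,\qquad |C_j|_1\le\tfrac{12}{64}\cdot5=\tfrac{15}{16}. \label{eq:nodes}
\end{equation}
The state space is $\X:=(\C^d)^{11}\cong\R^{22d}$, with elements $x=(x^{(-5)},\dots,x^{(5)})$. Define $J:\C^d\to\X$, $H:\X\to\C^d$ and $S:\X\to\X$ by
\[
Jy:=(y,\dots,y),\qquad Hx:=\sum_{j=-5}^5C_jx^{(j)},\qquad (Sx)^{(j)}:=\ii(200+j)x^{(j)},
\]
and put
\[
P:=JH,\qquad Q:=I-P,\qquad Z_l:=Pe^{l\pi S/2}\quad(l=0,1,2,3).
\]
As a real matrix, $S$ is skew-symmetric and invertible, and it depends only on $d$. The maps $e^{tS}$ are isometries for $|\cdot|_1$, and $e^{2\pi S}=I$. We have $|J|_1=11$, $|H|_1\le1$, $|P|_1\le11$, $|S|_1=205$ and $|S^{-1}|_1=1/195$.

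These bounds do not depend on the automaton or on $d$. The same is therefore true of the constants in the $O(\cdot)$ terms of this section, which refer to $|\cdot|_1$ and to $0<T\le1$. For an RK model the constants may depend on the method.

\begin{lemma}
\label{lem:encode}
We have $HJ=I$, $P^2=P$ and $Z_lJ=JG_l$ for $l=0,1,2,3$. If the automaton is safe, there is a complex norm $\|\cdot\|$ on $\X$ such that, for all $x\in\X$ and $t\in\R$,
\begin{equation}
|x|_1\le\|x\|\le22|x|_1,\qquad \|P\|\le1,\qquad \|e^{tS}\|\le1. \label{eq:norm}
\end{equation}
\end{lemma}

For $p\in\N$ we let $S$, $P$, $Q$ and $Z_l$ act on each factor of $\X^p$, and we add norms over the factors. This changes none of the bounds. The case $p>1$ is needed only for Theorem~\ref{thm:transfer}. The next lemma says that a sampling sequence can read any word.

\begin{lemma}
\label{lem:read}
For all $C>0$ and integers $q\ge2$ there is $c\in(0,1)$ with the following property. Let $\delta\ge0$, and let $\Lambda(T)$ be matrices on $\X^p$ such that, for $0<T\le1$ and some real numbers $\theta(T)$,
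\begin{align}
|\Lambda(T)-e^{TS}|_1&\le CT(T+\delta), \label{eq:readA}\\
|e^{-\theta(T)S}\Lambda(T)-(I-T^qQ)|_1&\le C(T^{q+1}+\delta). \label{eq:readB}
\end{align}
Suppose that a word of length $\ell$ has value $v>1$, and that
\begin{equation}
0<\tau\le c\Big(\frac{v-1}{\ell+2}\Big)^2,\qquad \delta\le\tau^{q+1}. \label{eq:tau}
\end{equation}
Then some finite product of matrices $\Lambda(T)$ with $T\in(0,\tau]$ has an eigenvalue of modulus greater than one. In particular, if $\delta=0$ and the automaton is unsafe, then $\Lambda$ is destabilizable.
\end{lemma}

Lemmas~\ref{lem:encode} and \ref{lem:read} are proved in \ref{app:encode} and \ref{app:read}. We associate with the automaton the matrices
\begin{equation}
K:=I+2QS^{-1},\qquad A:=S-K. \label{eq:AK}
\end{equation}
They are rational and computable in polynomial time. The closed-loop matrix $A+K=S$ carries no information about the automaton other than its size.

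\begin{theorem}
\label{thm:linear}
There is $\bar T>0$, independent of the automaton and of $n=22d$, such that the exact model \eqref{eq:Lambda} with the matrices \eqref{eq:AK} has the following properties.
\begin{enumerate}[i)]
\item For every constant period $T\in(0,\bar T)$, it is exponentially stable.
\item If the automaton is safe, then for all $\{T_i\}\in\Phi(\bar T)$,
\[
|x_k|\le22\sqrt n\,\exp\Big(-\sum_{i=0}^{k-1}T_i^3\Big)|x_0|.
\]
\item If the automaton is unsafe, then $\Lambda$ is destabilizable.
\end{enumerate}
Consequently, stability under VSR is undecidable for linear loops with rational data. This remains true for $n=1034$, one fixed skew-symmetric closed-loop matrix, and loops that satisfy i).
\end{theorem}

\begin{proof}
Put $L:=2QS^{-1}$, $\theta:=1-e^{-T}$ and $\mu:=T^2-\frac23T^3$. We decrease $\bar T\le1$ finitely many times during the proof.

\begin{claim}
\label{clm:exp}
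With $W:=\frac13(LQ+2SQ-QS)$,
\begin{equation}
e^{-\theta S}\Lambda(T)=I-\mu Q+T^3\big(\tfrac16S^2+W\big)+O(T^4). \label{eq:exp}
\end{equation}
\end{claim}
\noindent\emph{Proof of Claim~\ref{clm:exp}:}
By \eqref{eq:Lambda},
\begin{equation}
\Lambda(T)=I+TS+\tfrac12T^2AS+\tfrac16T^3A^2S+O(T^4). \label{eq:taylor}
\end{equation}
Since $A=S-I-L$ and $LS=2Q$, we have $AS=S^2-S-2Q$ and
\begin{align*}
A^2S&=(AS)S-AS-2AQ\\
&=S^3-2S^2+S+4Q-2QS-2SQ+2LQ.
\end{align*}
On the other hand,
\[
e^{\theta S}=I+TS+\tfrac12T^2(S^2-S)+\tfrac16T^3(S^3-3S^2+S)+O(T^4).
\]
Subtracting gives
\[
\Lambda(T)-e^{\theta S}=-T^2Q+\tfrac16T^3(S^2+4Q-2QS-2SQ+2LQ)+O(T^4).
\]
Multiplication on the left by $e^{-\theta S}=I-TS+O(T^2)$ yields \eqref{eq:exp}.\mer

\begin{claim}
\label{clm:safe}
If the automaton is safe, the norm of Lemma~\ref{lem:encode} satisfies $\|\Lambda(T)\|\le1-T^3$ for $0<T<\bar T$.
\end{claim}
\noindent\emph{Proof of Claim~\ref{clm:safe}:}
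The coordinate projection on the block $j$ is
\[
\Pi_j=\frac1{2\pi}\int_0^{2\pi}e^{-\ii(200+j)t}e^{tS}\,dt,
\]
so $\|\Pi_j\|\le1$. Hence $S=\ii(200I+D)$, where $D:=\sum_jj\Pi_j$ has $\|D\|\le30$. It follows that
\[
\|S\|\le230,\qquad\|S^{-1}\|\le1/170,\qquad\|S^2+200^2I\|\le12900.
\]
Since $\|Q\|\le2$, we also have $\|W\|\le461$. Thus $\frac16S^2+W=-\kappa I+W'$, with $\kappa=200^2/6>6666$ and $\|W'\|\le2611$. Now \eqref{eq:exp} reads
\[
e^{-\theta S}\Lambda(T)=(1-\mu-\kappa T^3)I+\mu P+T^3W'+O(T^4).
\]
For small $T$ the coefficients of $I$ and $P$ are nonnegative. By \eqref{eq:norm}, $\|\Lambda(T)\|\le1-4000T^3+O(T^4)$.\mer

\begin{claim}
\label{clm:unif}
For every automaton and every $T\in(0,\bar T)$, there is a norm with $\frac12|x|_1\le\|x\|_T\le2|x|_1$ and $\|\Lambda(T)\|_T\le1-T^2/32$.
\end{claim}
\noindent\emph{Proof of Claim~\ref{clm:unif}:}
The block $(j,j')$ of $P$ is $C_{j'}$. Let $P_0$ be the block-diagonal part of $P$. By \eqref{eq:nodes}, $|P_0|_1\le15/16$. Let $Y$ have zero diagonal blocks and off-diagonal blocks $Y_{jj'}=C_{j'}/(\ii(j-j'))$. Then $|Y|_1\le10$ and $YS-SY=P_0-P$. For $T\le1/20$, \eqref{eq:taylor} and \eqref{eq:exp} give
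\begin{align*}
(I+TY)\Lambda(T)(I+TY)^{-1}&=\Lambda(T)+T^2(YS-SY)+O(T^3)\\
&=e^{\theta S}\big((1-T^2)I+T^2P_0\big)+O(T^3).
\end{align*}
This matrix has $|\cdot|_1$-norm at most $1-T^2/16+O(T^3)$. Take $\|x\|_T:=|(I+TY)x|_1$.\mer

\medskip
Claim~\ref{clm:unif} gives i). Claim~\ref{clm:safe} and $|x|\le|x|_1\le\sqrt n|x|$ give ii). By \eqref{eq:taylor} and \eqref{eq:exp}, Lemma~\ref{lem:read} applies with $q=2$ and $\delta=0$, which gives iii). The loop is therefore stable under VSR if and only if the automaton is safe. Lemma~\ref{lem:known}a) completes the proof, since $22\cdot47=1034$.
\end{proof}

The two summands of $K$ have different roles. The summand $2QS^{-1}$ produces the projection at order $T^2$. At that order the summand $I$ only changes the angle of rotation, but it produces the damping $\frac16T^3S^2$. This damping is strong enough to protect every safe automaton. It cannot hide an unsafe one, because it becomes negligible relative to $T^2$ as $T\to0$.

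\begin{remark}
For uniform sampling the linear question is decidable: given rational $A$ and $K$, one can determine whether the exact $\Lambda(T)$ is Schur for all small $T>0$. Indeed, Schur stability is given by finitely many polynomial inequalities in the entries of $\Lambda(T)$. As a function of $T$, each polynomial solves a linear differential equation with constant coefficients and computable order, and its Taylor coefficients are rational and computable. Finitely many of them determine whether it vanishes identically and, if not, its sign for small $T>0$.
\end{remark}

We next consider Hurwitz loops. Let $T_{\max}(A,K)$ be the supremum of those $T^\star$ for which there are $C,\lambda>0$ such that the exact linear model satisfies $|x_k|\le Ce^{-\lambda t_k}|x_0|$ for all $\{T_i\}\in\Phi(T^\star)$. If $A+K$ is Hurwitz, a quadratic Lyapunov function shows that $T_{\max}>0$.

\begin{theorem}
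\label{thm:pspace}
Given rational $n\times n$ matrices $A,K$ with $A+K$ Hurwitz, it is PSPACE-hard to distinguish the case $T_{\max}\ge1$ from the case $T_{\max}\le2^{-n}$. This remains true for loops that are exponentially stable for every constant period in $(0,1)$.
\end{theorem}

\begin{proof}
Take an automaton as in Lemma~\ref{lem:known}b), form \eqref{eq:AK}, and replace $A$ by $A-\delta I$ with $0<\delta\le1$. The closed-loop matrix $S-\delta I$ is Hurwitz, and the transition matrix is
\begin{equation}
\Lambda_\delta(T)=I+\int_0^Te^{(A-\delta I)s}\,ds\,(S-\delta I)=(1-\delta T)\Lambda(T)+O(\delta T^2). \label{eq:delta}
\end{equation}
Decrease $\bar T$ to a suitable rational number, independent of the automaton and of $\delta$. Then, for $T<\bar T$, Claim~\ref{clm:unif} gives $\|\Lambda_\delta(T)\|_T\le1-\delta T/2$. If the automaton is safe, Claim~\ref{clm:safe} likewise gives $\|\Lambda_\delta(T)\|\le1-\delta T/2$, so $T_{\max}\ge\bar T$.

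By \eqref{eq:delta}, $\Lambda_\delta$ satisfies \eqref{eq:readA} and \eqref{eq:readB} with $q=2$ and an absolute constant $C$. Fix a rational $c$ given by Lemma~\ref{lem:read}, and choose
\[
\tau:=\min\Big\{2^{-n}\bar T,\ \frac{c}{d^2(2^d+2)^2}\Big\},\qquad\delta:=\tau^3.
\]
These numbers have polynomially many bits. If the automaton is unsafe, then \eqref{eq:tau} holds for the promised word, so $T_{\max}\le\tau\le2^{-n}\bar T$. Finally, multiply both $A-\delta I$ and $K$ by $\bar T$. This divides $T_{\max}$, and the bound on the constant periods, by $\bar T$.
\end{proof}

Unless $\mathrm P=\mathrm{PSPACE}$, every polynomial-time method that returns a lower bound for $T_{\max}$ therefore underestimates it by a factor of at least $2^n$ on some loops.

We now turn to the properties characterized in \cite{VH18}. The next lemma, proved in \ref{app:cubic}, shows that cubic damping turns a nonexpansive linear model into an ISS one.

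\begin{lemma}
\label{lem:cubic}
Let $\bar F$ be the exact model or an RK model of \eqref{eq:cub} and \eqref{eq:law}, with $K$ polynomial in $T$. Let $\Lambda$ be its Jacobian at the origin, and let $m\ge1$. There are $\beta\in\KL$ and $\gamma\in\Kinf$, and for all $M,E\ge0$ a number $T^\star>0$, with the following property. Suppose that $\{T_i\}\in\Phi(T^\star)$, and that some norm with $|x|/m\le\|x\|\le m|x|$ satisfies $\|\Lambda(T_i)\|\le1$ for all $i$. Then \eqref{eq:iss} holds whenever $|x_0|\le M$ and $\sup_i|e_i|\le E$.
\end{lemma}

With the matrices \eqref{eq:AK}, the continuous-time closed loop of \eqref{eq:cub} is
\begin{equation}
\dot x=Sx-|x|^2x+Ke. \label{eq:ct}
\end{equation}
It is ISS with Lyapunov function $|x|^2$. For $e=0$ it is the same globally asymptotically stable system for all automata of a given size.

\begin{theorem}
\label{thm:cubic}
Let $\bar F$ be the exact model, or the RK model for a fixed method of order at least three, of \eqref{eq:cub} and \eqref{eq:law} with the matrices \eqref{eq:AK}. Then $\bar F$ is S-ISS under uniform sampling, and the following statements are equivalent:
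\begin{enumerate}
\item The automaton is safe.
\item $\bar F$ is S-ISS-VSR.
\item $\bar F$ is RSS-VSR.
\item For some $T^\star>0$, the origin is Lyapunov stable for $e=0$ under each periodic sequence in $\Phi(T^\star)$.
\end{enumerate}
Consequently, each of the properties 2--4 is undecidable for these loops, already for $n=1034$.
\end{theorem}

\begin{proof}
A method of order at least three satisfies \eqref{eq:taylor}, which is the only property of $\Lambda$ used in the proof of Theorem~\ref{thm:linear}. Hence Claims~\ref{clm:exp}--\ref{clm:unif} and item iii) of that theorem hold for the model considered, with $\bar T$ depending on the method.

Apply Lemma~\ref{lem:cubic} with $m=22\sqrt n$, and take $T^\star\le\bar T$. The norms of Claim~\ref{clm:unif} give S-ISS under uniform sampling, and the norm of Claim~\ref{clm:safe} gives $1\Rightarrow2$. The implications $2\Rightarrow3\Rightarrow4$ are immediate. An unsafe automaton makes $\Lambda$ destabilizable, so Remark~\ref{rem:unstable} gives $4\Rightarrow1$. Undecidability follows from Lemma~\ref{lem:known}a).
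\end{proof}

\begin{remark}
For the exact model with $e=0$, stability under uniform sampling is even global. Choose $R$ so that $|x|^2\ge|A|+2|K|+2$ for $|x|\ge R/2$. If $|x_k|\ge R$, then $\frac{d}{dt}|x|\le-|x_k|$ during the next period whenever $|x|\ge|x_k|/2$. Hence $|x_{k+1}|\le(1-T)|x_k|$ for $T\le1/2$. From $|x_0|\ge R$, the ball of radius $R$ is thus reached without overshoot in time at most $1+\ln(|x_0|/R)$. Theorem~\ref{thm:cubic} with $M=R$ then gives one $\KL$ bound for all initial states and all small constant periods. This is $(\beta,\R^n)$-stability in the sense of \cite{NTK99}. Unsafe automata therefore show that the equivalence of this property with its VSR counterpart, which \cite[Section~2.2]{VH18} quotes from earlier work, cannot hold without further hypotheses.
\end{remark}

Call $V:\{|x|\le r\}\to[0,\infty)$, with $r>0$, a \emph{local Lyapunov function} for $\bar F$ if $V(0)=0$, $V$ is continuous at $0$, $V$ is bounded away from zero outside each neighbourhood of $0$, and there is $T^\star>0$ such that $V(\bar F(x,0,T))\le V(x)$ whenever $0<T<T^\star$ and both sides are defined. Every RSS-VSR model has such a function, by \cite[Lemma~3.1]{VH18}.

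\begin{corollary}
\label{cor:cert}
\begin{enumerate}[a)]
\item Consider an algorithm, not required to halt, that is correct whenever it declares a loop of Theorem~\ref{thm:linear} stable under VSR. It fails to certify some stable loop with $n=1034$. The same holds for the loops and properties of Theorem~\ref{thm:cubic}.
\item For each RK method of order at least three, one of the models of Theorem~\ref{thm:cubic} is S-ISS-VSR and has no semialgebraic local Lyapunov function.
\end{enumerate}
\end{corollary}

\begin{proof}
a) Otherwise we could decide safety for $d=47$ by running the algorithm in parallel with a search for a word of value greater than one.

b) Fix a bound on the number and degrees of the polynomials that describe the graph of $V$. Since $\bar F$ is a rational polynomial map, the existence of a local Lyapunov function within this bound is a first-order sentence over the reals, in which the coefficients are quantified. It is decidable \cite{Tarski51}. Try the bounds in increasing order and declare stability upon success. A local Lyapunov function implies item 4 of Theorem~\ref{thm:cubic}, so this algorithm is correct when it answers. Now apply a).
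\end{proof}

Part a) applies in particular to every effective hierarchy of matrix inequalities or sum-of-squares programs.

In Theorem~\ref{thm:cubic}, the exact and approximate models are stable or unstable together. One might hope that task ii) becomes decidable once task i) has been settled for a sufficiently accurate model. For period-dependent gains this fails at every order.

\begin{theorem}
\label{thm:transfer}
Fix a consistent explicit Runge--Kutta method with rational coefficients. Let one of $\bar F^a,\bar F^b$ denote its model and the other the exact model, in either order. There are $p\in\N$ and an algorithm that maps each automaton to a rational matrix $A$ and a rational polynomial gain $K(T)$, of size $22dp$, such that for the loop \eqref{eq:cub}, \eqref{eq:law}:
\begin{enumerate}[i)]
\item $A+K(0)=S$, and $\bar F^a$ is S-ISS-VSR;
\item if the automaton is safe, then $\bar F^b$ is S-ISS-VSR;
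\item if the automaton is unsafe, then $\bar F^b$ is not RSS-VSR.
\end{enumerate}
Consequently, both properties are undecidable for $\bar F^b$, even when $\bar F^a$ is known to be S-ISS-VSR.
\end{theorem}

\begin{proof}
Let $\psi_a,\psi_b$ and $\Lambda_a,\Lambda_b$ be as in \eqref{eq:Lambda}. Both functions equal $1$ at $0$, and exactly one is a polynomial. Hence
\[
\psi_b(z)/\psi_a(z)=1+c_0z^p+c_1z^{p+1}+\cdots
\]
with $p\ge1$ and rational $c_0\ne0$ and $c_1$. On $\X^p$ define
\[
A(y_1,\dots,y_p):=(-c_0^{-1}QS^{-1}y_p,\ y_1,\dots,y_{p-1}).
\]
Then $A^p$ acts as $-c_0^{-1}QS^{-1}$ on each factor, so $c_0A^pS=-Q$. Put
\[
W:=SQ-\tfrac12QS+c_1A^{p+1}S.
\]
The norm $|W|_1$ is bounded independently of the automaton, so we can fix an integer $\kappa\ge22|W|_1+1$. Let $K(T)$ be the Taylor polynomial of degree $p+1$, at $T=0$, of
\[
T^{-1}\psi_a(TA)^{-1}\big[(1-\kappa T^{p+2})e^{TS}-I\big]-A.
\]
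Its coefficients are rational, $A+K(0)=S$, and
\begin{equation}
\Lambda_a(T)=(1-\kappa T^{p+2})e^{TS}+O(T^{p+3}). \label{eq:La}
\end{equation}
Since $e^{TS}$ is orthogonal, $|\Lambda_a(T)|\le1$ for small $T$. Lemma~\ref{lem:cubic} gives i).

For small $T$, \eqref{eq:Lambda} gives $\Lambda_b-I=(\psi_b/\psi_a)(TA)(\Lambda_a-I)$. Also, $\Lambda_a-I=TS+\frac12T^2S^2+O(T^3)$. Therefore
\[
\Lambda_b=\Lambda_a-T^{p+1}Q+T^{p+2}\big(c_1A^{p+1}S-\tfrac12QS\big)+O(T^{p+3}),
\]
and \eqref{eq:La} yields
\[
e^{-TS}\Lambda_b=(1-T^{p+1}-\kappa T^{p+2})I+T^{p+1}P+T^{p+2}W+O(T^{p+3}).
\]
If the automaton is safe, \eqref{eq:norm} gives $\|W\|\le\kappa-1$ and, for small $T$,
\[
\|\Lambda_b(T)\|\le1-T^{p+2}+O(T^{p+3})\le1.
\]
Lemma~\ref{lem:cubic} gives ii). If the automaton is unsafe, Lemma~\ref{lem:read} applies with $q=p+1$, $\theta(T)=T$ and $\delta=0$. Remark~\ref{rem:unstable} then gives iii), and Lemma~\ref{lem:known}a) gives the last assertion.
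\end{proof}

\section{Example}
\label{sec:example}

The effect exploited in Lemma~\ref{lem:read} is visible in the plane. Consider
\[
\dot x_1=-3x_2+u_1,\qquad\dot x_2=u_2,\qquad u=(2x_2,x_1).
\]
Its closed-loop matrix and exact transition matrix are
\[
S=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad
\Lambda(T)=\begin{pmatrix}1-\frac32T^2&-T\\T&1\end{pmatrix}.
\]
The determinant of $\Lambda(T)$ is $1-\frac12T^2$ and its trace is $2-\frac32T^2$. By Jury's test, every constant period in $(0,\sqrt2)$ gives exponential stability. However,
\[
e^{-TS}\Lambda(T)=I-T^2Q+O(T^3),\qquad Q=\operatorname{diag}\big(1,-\tfrac12\big),
\]
and this matrix has an eigenvalue $1+\frac12T^2+O(T^3)$. It is the limit, as $r\to\infty$, of $\Lambda\big((2\pi-T)/r\big)^r\Lambda(T)$. Thus, for any small $T$, one period of length $T$ per revolution followed by sufficiently many short ones causes exponential growth.

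Uniform sampling averages $Q$ over the rotation, whereas non-uniform sampling can apply it at a chosen phase. Here $Q$ has a negative eigenvalue, so the instability is easy to see. In \eqref{eq:AK}, $Q$ is a projection and is harmless at any single phase. Growth requires a particular succession of phases, and finding one amounts to finding a word of value greater than one.

\section{Conclusions}
\label{sec:concl}

Stability under all sufficiently fast sampling sequences is undecidable for marginally stable multi-input linear loops. The RSS-VSR and S-ISS-VSR properties are undecidable for linear plants with one cubic damping term. Their Lyapunov characterizations therefore cannot be turned into decision procedures. For period-dependent gains, neither can the passage from an explicit Runge--Kutta model to the exact model. For Hurwitz linear loops fast sampling is always safe, but even a rough estimate of the largest admissible bound on the periods is PSPACE-hard.

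Our constructions use many inputs, and the destabilizing sequences mix periods of very different lengths. They do not settle the single-input case, or the case of a bounded ratio between the longest and shortest periods. We also leave open whether stability is decidable for a Hurwitz loop with a prescribed bound on the periods.

\appendix

\section{Proof of Lemma~\ref{lem:encode}}
\label{app:encode}

By \eqref{eq:path},
\begin{equation}
He^{tS}J=e^{200\ii t}G(t). \label{eq:compress}
\end{equation}
At $t=l\pi/2$ the scalar factor is $1$, so \eqref{eq:nodes} gives $He^{l\pi S/2}J=G_l$. This yields $HJ=I$, $P^2=P$ and $Z_lJ=JG_l$.

Suppose that the automaton is safe. A product of $G_0,G_1,G_2$ is stochastic. A product that contains $G_3$ has the form
\[
v(w^1)\cdots v(w^r)\,G_w\sigma\eta^\top G_{w'}
\]
for some $r\ge0$ and words $w,w',w^1,\dots,w^r$. Hence every product of $G_0,\dots,G_3$ has $|\cdot|_1$-norm at most $2$. The weights in \eqref{eq:path} are nonnegative with sum at most one, so the same bound holds for every product of matrices $G(t)$.

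Let $\mathcal S$ be the semigroup generated by $P$ and all $e^{tS}$, $t\in\R$. By \eqref{eq:compress}, each of its elements is either some $e^{tS}$ or a scalar of modulus one times
\[
e^{tS}JG(s_r)\cdots G(s_1)He^{t'S},\qquad r\ge0.
\]
Its norm is therefore at most $11\cdot2\cdot1=22$. The norm $\|x\|:=\sup_{Z\in\mathcal S}|Zx|_1$ satisfies \eqref{eq:norm}.\qed

\section{Proof of Lemma~\ref{lem:read}}
\label{app:read}

Call a finite product of matrices $\Lambda(T)$ with $T\in(0,\tau]$ \emph{admissible}. Here the constants in $O(\cdot)$ depend only on $C$ and $q$.

Suppose that all products of consecutive terms of $B_1,\dots,B_r$ have norm at most $b$, where $b\ge1$, and that $|\tilde B_i-B_i|_1\le\epsilon$ with $br\epsilon\le1$. Expanding the product gives
\begin{equation}
|\tilde B_r\cdots\tilde B_1-B_r\cdots B_1|_1\le b\big((1+b\epsilon)^r-1\big)\le2b^2r\epsilon. \label{eq:pert}
\end{equation}
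We use this three times. Each time, $br\epsilon\le1$ follows from \eqref{eq:tau} and $v\le2$, provided that $c$ is small enough.

\emph{Step 1: rotations.} Let $t\in(0,2\pi]$, $r:=\lceil t/\tau^{q+1}\rceil$ and $h:=t/r\le\tau^{q+1}$. By \eqref{eq:readA}, $|\Lambda(h)-e^{hS}|_1\le2Ch\tau^{q+1}$. By \eqref{eq:pert} with $b=1$,
\[
\Lambda(h)^r=e^{tS}+O(\tau^{q+1}).
\]
Since $e^{2\pi S}=I$, every $e^{tS}$ with $t\in\R$ is within $O(\tau^{q+1})$ of an admissible product.

\emph{Step 2: the projection.} Follow one period of length $\tau$ by the approximation of $e^{-\theta(\tau)S}$ from Step 1. By \eqref{eq:readB}, this gives an admissible product $\tilde B=I-\tau^qQ+O(\tau^{q+1})$. Since $Q^2=Q$,
\[
(I-\tau^qQ)^r=P+(1-\tau^q)^rQ.
\]
This is a convex combination of $I$ and $P$, so its norm is at most $11$. For $r:=\lceil\tau^{-q-1/2}\rceil$ we have $(1-\tau^q)^r\le e^{-1/\sqrt\tau}\le\sqrt\tau$. Thus \eqref{eq:pert} gives $\tilde B^r=P+O(\sqrt\tau)$. Combined with Step 1, this shows that each $Z_l$ is within $O(\sqrt\tau)$ of an admissible product.

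\emph{Step 3: the word.} Let $w$ have length $\ell$ and value $v$. By Lemma~\ref{lem:encode},
\[
Z:=Z_3Z_{w_\ell}\cdots Z_{w_1}Z_0=J\sigma\eta^\top G_wH.
\]
A product of consecutive factors has the form
\[
Z_{l_r}\cdots Z_{l_1}=JG_{l_r}\cdots G_{l_2}He^{l_1\pi S/2}.
\]
It contains $G_3$ at most once, so its norm is at most $22$. By Step 2 and \eqref{eq:pert}, there is an admissible product $\tilde Z$ with $|\tilde Z-Z|_1=O((\ell+2)\sqrt\tau)$. For small $c$, \eqref{eq:tau} gives
\begin{equation}
|\tilde Z-Z|_1<(v-1)/45. \label{eq:close}
\end{equation}

\emph{Step 4: the eigenvalue.} Since $HJ=I$, we have $Z^2=vZ$ and $ZJ\sigma=vJ\sigma$. The closed disc $|z-v|\le(v-1)/2$ lies in $\{|z|>1\}$. On its boundary,
\[
(zI-Z)^{-1}=\frac1z\Big(I+\frac Z{z-v}\Big),\qquad
|(zI-Z)^{-1}|_1\le1+\frac{44}{v-1}\le\frac{45}{v-1}.
\]
By \eqref{eq:close}, no matrix on the segment from $Z$ to $\tilde Z$ has an eigenvalue on this boundary. Since $Z$ has the eigenvalue $v$ in the disc, continuity of the spectrum shows that $\tilde Z$ also has an eigenvalue there.\qed

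\section{Proof of Lemma~\ref{lem:cubic}}
\label{app:cubic}

The plant \eqref{eq:cub} is forward complete under constant inputs. Hence $\bar F$ is defined and smooth for all $x$, $e$ and $T\ge0$. It satisfies $\bar F(x,e,0)=x$ and
\[
\partial_T\bar F(x,e,0)=Ax+K(0)(x+e)-|x|^2x.
\]
The functions
\begin{align*}
\Xi_1(x,T)&:=\bar F(x,0,T)-(1-T|x|^2)\Lambda(T)x,\\
\Xi_2(x,e,T)&:=\bar F(x,e,T)-\bar F(x,0,T)-TK(0)e
\end{align*}
therefore vanish at $T=0$, together with their derivatives in $T$. For every $T$, the function $\Xi_1$ is odd in $x$ and has zero derivative at $x=0$, and $\Xi_2$ vanishes at $e=0$. By Taylor's formula, for each $R$ there is $C_R$ such that
\[
|\Xi_1|+|\Xi_2|\le C_RT^2(|x|^3+|e|)\qquad\text{for }|x|,|e|\le R,\quad 0\le T\le1.
\]

Put $a:=1/(2m^2)$ and $b:=m|K(0)|+1$. Given $M$ and $E$, let $R_0:=mM+(bE/a)^{1/3}$ and $R:=\max\{mR_0,E\}$. Choose $T^\star\in(0,1]$ such that
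\[
T^\star R^2\le1,\qquad m^4C_RT^\star\le a,\qquad 3aT^\star R_0^2\le1.
\]
If $|x|,|e|\le R$, $T<T^\star$ and $\|\Lambda(T)\|\le1$, then
\begin{align}
\|\bar F(x,e,T)\|&\le(1-T|x|^2)\|x\|+mT|K(0)||e|+mC_RT^2(|x|^3+|e|)\notag\\
&\le\|x\|-aT\|x\|^3+bT|e|. \label{eq:decrease}
\end{align}

Consider a solution as in the statement. Let $\rho:=(b\sup_i|e_i|/a)^{1/3}$, $y_0:=\|x_0\|$ and $y_{k+1}:=y_k-aT_ky_k^3$. Then $0\le y_{k+1}\le y_k$ and $\rho+y_k\le R_0$. We show by induction that $\|x_k\|\le\rho+y_k$, which is clear for $k=0$. The map $s\mapsto s-aT_ks^3$ is increasing on $[0,R_0]$. Thus the induction hypothesis and \eqref{eq:decrease} give
\[
\|x_{k+1}\|\le\rho+y_k-aT_k(\rho+y_k)^3+aT_k\rho^3\le\rho+y_{k+1}.
\]
If $y_0>0$, then $y_{k+1}^{-2}=y_k^{-2}(1-aT_ky_k^2)^{-2}\ge y_k^{-2}+2aT_k$. Hence $y_k\le y_0(1+2ay_0^2t_k)^{-1/2}$, which also holds if $y_0=0$. Since $x_k$ depends only on the errors $e_i$ with $i<k$, we obtain \eqref{eq:iss} with
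\[
\beta(s,t)=\frac{m^2s}{\sqrt{1+s^2t}},\qquad\gamma(s)=m\Big(\frac{bs}a\Big)^{1/3}.
\]
These functions do not depend on $M$ or $E$, and $T^\star$ depends on the norm only through $m$.\qed

\end{document}
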